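# On the Tightness of Geometric Rademacher Bounds for Graph Neural Networks: One Exponential Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrasco et al. bound the empirical Rademacher complexity of a Lipschitz class of Graph Neural Networks (GNNs) by covering the sample in a pseudo-metric of one's choice. Their matching lower bound needs an expressivity assumption under which the geometry becomes trivial. We determine how tight their bound is without that assumption. We consider networks with mean aggregation, a fixed number $L\ge2$ of Lipschitz layers and unrestricted width, on graphs of any size. On every sample, the complexity is at least $\kappa(\varepsilon)$ times the covering term at radius $\varepsilon$. For the best pseudo-metric, the optimal factor is $\kappa(\varepsilon)=\exp(-\varepsilon^{-2+o(1)})$. For the Weisfeiler–Leman distance, it is the reciprocal of a tower of height $L$. The main tool is a single network, built by multilevel sampling, whose embedding determines those of all other networks through affine maps. We also construct one distribution on which the complexity is $\Theta(m^{-1/2})$, while no bound based only on invariants and Lipschitz certificates improves on $(\log m)^{-1/2+o(1)}$.

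## 1 Introduction

Graph Neural Networks are usually compared by the graphs they can tell apart, with the Weisfeiler–Leman (WL) test as the reference. Morris et al. [15] related this notion of expressivity to the VC dimension. A quantitative theory replaces WL equivalence by a distance for which the networks are Lipschitz, such as the WL distance [7] or the Tree Mover's Distance [8]. Covering the input space in such a distance then gives generalization bounds [1, 12, 16, 19].

Carrasco et al. [5] give a data-dependent form of this argument for an arbitrary pseudo-metric. If a $[-1,1]$-valued class is $\lambda$-Lipschitz, and an $\varepsilon$-cover splits $m$ graphs into proportions $\mu_j$, then
$$\mathcal R_S\le\sum_j\sqrt{\mu_j/m}+\lambda\varepsilon .$$
They prove a matching lower bound when the class is *maximally expressive*, meaning that it realizes every $\pm1$ labeling of the equivalence classes in the sample. However, this forces inequivalent sample graphs to be at distance at least $2/\lambda$. For $\lambda\varepsilon<1$ each ball then meets at most one class, and for $\lambda\varepsilon\ge1$ their lower bound is negative.

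Two questions remain. Does the covering term bound the complexity from below when the geometry is nontrivial? How much can a better pseudo-metric improve the upper bound? We answer both for message passing with mean aggregation. Our *contributions* are:

**(i) A lower bound on every sample.** We remove maximal expressivity at the price of a factor that depends on the radius and not on the sample. We find the best such factor over all pseudo-metrics, up to logarithms in the exponent.

**(ii) The cost of the WL distance.** For the WL distance, the reciprocal of the best factor is a tower whose height equals the depth. Changing the pseudo-metric therefore removes all but one exponential.

**(iii) A distribution attaining both gaps.** On a single distribution, the true complexity has the parametric rate, the best geometric bound is logarithmic, and the WL bound is an iterated logarithm.

## 2 Notation and preliminaries

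Fix a depth $L\ge2$ and an attribute dimension $q\ge1$. Constants $c,C>0$ depend only on $L$ and $q$ and may change between occurrences. We write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates. Unmarked norms are Euclidean.

**Graphs.** Let $\mathcal G$ be the set of nonempty finite simple undirected graphs with attributes $\alpha(v)$ in the closed unit ball $X_0$ of $\mathbb R^q$. An isolated vertex counts as its own neighbor.

**The WL distance.** Let $\mathcal P(X)$ denote the finitely supported probability measures on $X$, and let $W_1$ be the 1-Wasserstein distance. Starting from the Euclidean metric $\mathrm d_0$, put
$$X_\ell=X_{\ell-1}\times\mathcal P(X_{\ell-1}),\qquad \mathrm d_\ell\big((x,\nu),(x',\nu')\big)=\mathrm d_{\ell-1}(x,x')+W_1(\nu,\nu').$$
The colors of a vertex are $c^0(v)=\alpha(v)$ and
$$c^\ell(v)=\Big(c^{\ell-1}(v),\ \tfrac1{|\mathcal N(v)|}\textstyle\sum_{u\in\mathcal N(v)}\delta_{c^{\ell-1}(u)}\Big).$$
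Let $\nu_G$ be the law of $c^L(v)$ for a uniform vertex $v$, and set $\mathrm d_{\rm WL}(G,G')=W_1(\nu_G,\nu_{G'})$. This is the version of the distances in [7, 16] that fits our architecture.

Define $o_0=0$ and $o_\ell=(o_{\ell-1},\delta_{o_{\ell-1}})$. By induction, for $x\in X_\ell$ and $\nu,\nu'\in\mathcal P(X_\ell)$,
$$\mathrm d_\ell(x,o_\ell)\le2^\ell,\qquad W_1(\nu,\nu')\le2^\ell\|\nu-\nu'\|_1.\tag{1}$$

**Message passing graph neural networks.** A *network* is a sequence $\phi_0,\dots,\phi_L$ of 1-Lipschitz maps between Euclidean spaces of arbitrary finite dimensions. It computes
$$h_0=\phi_0,\qquad h_\ell(x,\nu)=\phi_\ell\Big(h_{\ell-1}(x),\int h_{\ell-1}\,d\nu\Big).$$
Thus $h_\ell(c^\ell(v))$ is the usual node feature under mean aggregation. The *embedding* of a graph is $\bar h(G)=\int h_L\,d\nu_G$.

The hypothesis class $\mathcal F$ consists of all $\psi\circ\bar h$, where $\psi$ is 1-Lipschitz with values in $[-1,1]$. By induction, $h_\ell$ is 1-Lipschitz for $\mathrm d_\ell$. Hence every $f\in\mathcal F$ is 1-Lipschitz for $\mathrm d_{\rm WL}$.

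**Admissible pseudo-metrics.** We absorb the certificate $\lambda$ into the distance. A pseudo-metric is *admissible* if every $f\in\mathcal F$ is 1-Lipschitz for it. The smallest admissible pseudo-metric is
$$\mathrm d_{\mathcal F}(G,G')=\sup_{f\in\mathcal F}|f(G)-f(G')|.$$

**Generalization.** For $S=(G_1,\dots,G_m)$ and independent uniform signs $\sigma_i$, let
$$\mathcal R_S(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(G_i).$$
Its mean over an i.i.d. sample is $\mathcal R_m(\mathcal F)$. The *covering term* is
$$H_\varepsilon(S,\mathrm d)=\min\sum_j\sqrt{\mu_j/m},\qquad \mu_j=|I_j|/m .$$
The minimum is over partitions $(I_j)$ of $\{1,\dots,m\}$ in which the graphs of each cell lie in a closed ball of radius $\varepsilon$. For admissible $\mathrm d$, the argument of [5] gives
$$\mathcal R_S(\mathcal F)\le B(S,\mathrm d):=\inf_{\varepsilon>0}\big(H_\varepsilon(S,\mathrm d)+\varepsilon\big).\tag{2}$$
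Indeed, replacing graphs by their centers costs at most $\varepsilon$, and $\mathbb E|\sum_{i\in I_j}\sigma_i|\le\sqrt{|I_j|}$. The same holds for any $[-1,1]$-valued 1-Lipschitz class. On every sample, the best choice in (2) is $\mathrm d_{\mathcal F}$.

## 3 Tightness: From the WL distance to the best pseudo-metric

### 3.1 A lower bound on every sample

For general classes, (2) has no converse. The indicators of single graphs have complexity at most $1/m$ on $m$ distinct graphs, yet every pseudo-metric for which they are 1-Lipschitz gives $B\ge1/2$. A converse must therefore use the architecture.

**Definition 1 (Tightness factor).** Let $\kappa(\varepsilon,\mathrm d)$ be the largest number such that, for all $m$ and all $S\in\mathcal G^m$,
$$\kappa(\varepsilon,\mathrm d)\,H_\varepsilon(S,\mathrm d)\le\mathcal R_S(\mathcal F).$$

Every admissible $\mathrm d$ satisfies $\kappa(\varepsilon,\mathrm d)\le\kappa(\varepsilon,\mathrm d_{\mathcal F})$, since its balls are smaller.

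**Theorem 1 (Optimal tightness factors).** *For all sufficiently small $\varepsilon$,*
$$\exp\Big(\frac{c}{\varepsilon^2\log^3(1/\varepsilon)}\Big)\le\frac1{\kappa(\varepsilon,\mathrm d_{\mathcal F})}\le\exp\Big(\frac{C\log^{2L}(1/\varepsilon)}{\varepsilon^2}\Big)$$
*and*
$$\exp^{(L)}(c\varepsilon^{-q})\le\frac1{\kappa(\varepsilon,\mathrm d_{\rm WL})}\le\exp^{(L)}(C\varepsilon^{-q}).$$

All proofs are in Appendix B. The theorem shows that low complexity always has a geometric explanation, and it quantifies how weak that explanation can be.

**Corollary 2 (Converse to the geometric bound).** *If $\mathcal R_S(\mathcal F)\le\eta$ and $\eta$ is sufficiently small, then*
$$B(S,\mathrm d_{\mathcal F})\le C\,\frac{(\log\log(1/\eta))^{L}}{\sqrt{\log(1/\eta)}},\qquad B(S,\mathrm d_{\rm WL})\le\frac{C}{(\log^{(L)}(1/\eta))^{1/q}} .$$

Neither estimate depends on the number or the sizes of the graphs.

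### 3.2 A universal network

The difficulty is that $\mathrm d_{\mathcal F}$ may use a different network for each pair of graphs, whereas fitting random labels requires one network for the whole sample. The next result supplies that network.

**Proposition 3 (One embedding determines all others).** *For all sufficiently small $\varepsilon$, there is a network with embedding $z:\mathcal G\to\mathbb R^N$, where $\log N\le C\varepsilon^{-2}\log^{2L}(1/\varepsilon)$, with the following property. For the embedding $\bar h$ of any network, some $N^{3L+3}$-Lipschitz affine map $\Lambda$ satisfies*
$$\sup_{G\in\mathcal G}\|\bar h(G)-\Lambda z(G)\|\le\varepsilon .$$

Up to scaling, $z(G)$ is the law of a short random description of a computation tree of $G$. Sampling $\varepsilon^{-2}$ neighbors in every layer would give a description with about $\varepsilon^{-2L}$ entries. We instead describe many neighbors coarsely and a few precisely, as in multilevel Monte Carlo [9]. The depth then affects only the constant and the logarithmic factor.

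## 4 Generalization and geometry on a single distribution

The samples that are extremal for Theorem 1 depend on $\varepsilon$. They can be combined into one distribution that exhibits both gaps at every large sample size.

Let $\mathcal F^+$ be the class of all $[-1,1]$-valued functions that are 1-Lipschitz for $\mathrm d_{\mathcal F}$. It has exactly the same admissible pseudo-metrics as $\mathcal F$, and it distinguishes exactly the same pairs of graphs. So any bound that uses only the range, the bounding invariants and the Lipschitz certificates of $\mathcal F$ is also a bound for $\mathcal F^+$. This includes quotient constructions and multiscale refinements of (2).

**Theorem 4 (Three rates).** *There is a distribution on $\mathcal G$ such that, for all sufficiently large $m$:*

1. $c\,m^{-1/2}\le\mathcal R_m(\mathcal F)\le C\,m^{-1/2}$;
2. $\displaystyle \frac{c\,(\log\log m)^{-9/2}}{\sqrt{\log m}}\le\mathcal R_m(\mathcal F^+)\le\mathbb E\,B(S,\mathrm d_{\mathcal F})\le\frac{C(\log\log m)^{L}}{\sqrt{\log m}}$;
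3. $c\,(\log^{(L)}m)^{-1/q}\le\mathbb E\,B(S,\mathrm d_{\rm WL})\le C(\log^{(L)}m)^{-1/q}$.

On this distribution, the complexity falls below $\varepsilon$ after $\Theta(\varepsilon^{-2})$ samples. Certifying this through (2) takes $\exp^{(L)}(\Theta(\varepsilon^{-q}))$ samples with the WL distance, and $\exp(\varepsilon^{-2+o(1)})$ with the best pseudo-metric.

## 5 Conclusion

For Lipschitz message passing with mean aggregation, the covering term of [5] controls the complexity from both sides on every sample. Optimizing the pseudo-metric reduces the loss from a tower to one exponential. Removing that exponential requires information about the class beyond its invariants and certificates.

**Limitations & Future work.** The two bounds on $\log(1/\kappa(\varepsilon,\mathrm d_{\mathcal F}))$ differ by a power of $\log(1/\varepsilon)$, and we do not determine the correct power. The depth is fixed, the hidden norms are Euclidean, and the lower bound on $\mathcal R_S$ uses very wide networks. Bounded width and sum aggregation are not treated. We also give no efficient algorithm for computing $\mathrm d_{\mathcal F}$.

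## References

[1] O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs. arXiv:2602.08785.

[2] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[4] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.

[5] M. Carrasco, C. F. Deberaldini Netto, V. A. Martirosyan, E. Okoyomon, C. Graziani. On the Rademacher complexity of graph neural networks: Unifying expressivity and geometry. arXiv, 2025.

[6] T. M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.

[7] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.

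[8] C.-Y. Chuang, S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.

[9] M. B. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[10] U. Haagerup. The best constants in the Khintchine inequality. Studia Math., 1981.

[11] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. J. Topol. Anal., 2012.

[12] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[13] E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680.

[14] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. Random Structures Algorithms, 2009.

[15] C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. ICML, 2023.

[16] L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.

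[17] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv, 2024.

[18] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[19] A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, C. Morris. Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106.

## A Additional related works

The closest converses we know are qualitative. For normalized sum aggregation, [4, 16] show that two graphs are close in a WL-type distance exactly when all networks give them close outputs. Bi-Lipschitz networks exist for graphs of bounded size [17]. For the class of *all* Lipschitz functions, packing numbers determine the fat-shattering dimension [2]. That result applies to classes such as $\mathcal F^+$, which by Theorem 4 can be far more complex than $\mathcal F$. The covering arguments in [1, 12, 16, 19] and the sampling arguments in [13] give upper bounds on generalization error.

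Several of our tools are borrowed:

- Multilevel Monte Carlo is due to Heinrich and Giles; see [9]. Syed and Wang [18] apply it to repeatedly nested expectations at nearly quadratic cost.
- Turning a short random message into a feature map is familiar from communication complexity [14].
- The shifted grids in Lemma 6 follow Chan [6].
- The exponential size of Wasserstein spaces is well known; see [11].
- The use of parities and Parseval's identity in Lemma 11 comes from statistical query lower bounds [3].

## B Proofs

### B.1 From sampling schemes to lower bounds

**Definition 2 (Sampling scheme).** A *scheme of size* $N\ge2$ consists of:

- sets $\Omega_0,\dots,\Omega_L$, each with at most $N$ elements;
- a map $P_0:X_0\to\mathcal P(\Omega_0)$ with $\|P_0(x)-P_0(y)\|_1\le N\|x-y\|$;
- maps $g_\ell:\Omega_{\ell-1}^{2N}\to\Omega_\ell$ for $1\le\ell\le L$.

Let $\Phi_\ell(p,p')$ be the law of $g_\ell$ applied to $N$ *own draws* from $p$ and $N$ *neighbor draws* from $p'$, all independent. Put
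$$P_\ell(x,\nu)=\Phi_\ell\Big(P_{\ell-1}(x),\int P_{\ell-1}\,d\nu\Big),\qquad P(G)=\int P_L\,d\nu_G .$$
We regard $P(G)$ as a vector in $\mathbb R^N$, padding with zeros if necessary.

**Lemma 5.** *The map $z=N^{-2L-2}P$ is the embedding of a network.*

*Proof.* The $\ell_1$ distance between product measures is at most the sum of the distances between their factors, and applying $g_\ell$ does not increase it. So $\Phi_\ell$ is $N$-Lipschitz in $\ell_1$. Its Euclidean Lipschitz constant is therefore at most $N\sqrt{2N}\le N^2$, and the same bound holds for $P_0$.

The domains of these maps are closed and convex, so nearest-point projection extends them to the ambient spaces with the same constants. The maps $\phi_0=N^{-2}P_0$ and $\phi_\ell(w)=N^{-2\ell-2}\Phi_\ell(N^{2\ell}w)$ are then 1-Lipschitz. By induction they compute $h_\ell=N^{-2\ell-2}P_\ell$. ∎

**Lemma 6.** *Let $0<\varepsilon\le1$. Suppose that a scheme of size $N$ satisfies*
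$$\mathrm d(G,G')\le\varepsilon/2+2^L\|P(G)-P(G')\|_1\quad\text{for all }G,G'.\tag{3}$$
*Then $\kappa(\varepsilon,\mathrm d)\ge\varepsilon N^{-3L-9}$.*

*Proof.* Put $r=\varepsilon N^{-3L-4}$ and $\rho=r/(2N+2)$. If $\|z(G)-z(G')\|_\infty\le r$, then $\|P(G)-P(G')\|_1\le N^{2L+3}r$, and (3) gives $\mathrm d(G,G')\le\varepsilon$.

For $t=0,\dots,N$, consider the grid of open cubes of side $r$ in $\mathbb R^N$, shifted by $2t\rho(1,\dots,1)$. Along each axis, the walls of all these grids form a progression of step $2\rho$. Each coordinate of a point is thus at distance less than $\rho$ from the walls of at most one grid. There are $N$ coordinates and $N+1$ grids, so every point is at distance at least $\rho$ from all walls of some grid.

Assign each index $i$ to such a grid $t$ for $z(G_i)$, and to the cube $Q$ of that grid containing $z(G_i)$. The resulting cells $I_{t,Q}$ have $\mathrm d$-diameter at most $\varepsilon$. Hence
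$$mH_\varepsilon(S,\mathrm d)\le\sum_{t,Q}\sqrt{|I_{t,Q}|}.$$

Fix $t$ and define, summing over the cubes of grid $t$,
$$\psi(w)=\sum_Q\operatorname{sign}\Big(\sum_{i\in I_{t,Q}}\sigma_i\Big)\min\{\rho,\operatorname{dist}(w,\mathbb R^N\setminus Q)\}.$$
This function is 1-Lipschitz on each closed cube and vanishes on the walls. So it is 1-Lipschitz everywhere, and $\psi\circ z\in\mathcal F$. The signs of indices assigned to other grids are independent of $\psi$, so those indices contribute zero in expectation.

Khintchine's inequality $\mathbb E|\sum_{i=1}^n\sigma_i|\ge\sqrt{n/2}$ [10] now gives
$$m\mathcal R_S(\mathcal F)\ge\rho\sum_Q\sqrt{|I_{t,Q}|/2}.$$
Summing over $t$ yields $\mathcal R_S(\mathcal F)\ge rH_\varepsilon(S,\mathrm d)/(2\sqrt2(N+1)^2)$. Finally, $2\sqrt2(N+1)^2\le N^5$. ∎

Both schemes below start with *random rounding at scale* $\delta\le1$. Choose a $\delta/2$-cover $\Omega\subset X_0$ with $|\Omega|\le(6/\delta)^q$. Send $x$ to $\omega\in\Omega$ with probability proportional to $(\delta-\|x-\omega\|)_+$. The output is within $\delta$ of $x$. The weights sum to at least $\delta/2$, so the law of the output is $(4|\Omega|/\delta)$-Lipschitz as a map into $\ell_1$.

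### B.2 The multilevel scheme

**Lemma 7.** *For small $\varepsilon$, there is a scheme with $\log N\le C\varepsilon^{-2}\log^{2L}(1/\varepsilon)$ that has the following property. Every network has a decoder $D$ on $\Omega_L$, with values within $2^L$ of $h_L(o_L)$, such that*
$$\Big\|\bar h(G)-\sum_\omega P(G)(\omega)D(\omega)\Big\|\le\varepsilon/4\quad\text{for all }G.\tag{4}$$
*In particular, (3) holds for $\mathrm d_{\mathcal F}$.*

*Proof.* Fix an integer $J\ge0$ and put
$$a_\ell=(11(J+1))^\ell,\qquad b_\ell=2q\,(3(J+1))^\ell .$$

*The scheme.* A symbol $\omega\in\Omega_\ell=\prod_{j=0}^J\Omega_{\ell,j}$ has components $\omega_0,\dots,\omega_J$. We also use an empty component $\omega_{-1}$. At level 0, the components are independent random roundings at scales $2^{-j}$.

At level $\ell\ge1$, component $j$ of the output of $g_\ell$ records:

- component $j$ of the first own draw;
- for each $i=0,\dots,j$, components $i$ and $i-1$ of $4^{j-i}$ neighbor draws, using disjoint groups of draws for different $i$.

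Draws may be reused for different $j$, so $2\cdot4^J$ neighbor draws suffice. This construction does not depend on any network.

We claim that $\log|\Omega_{\ell,j}|\le b_\ell4^j$. At level 0 this follows from $q\log(6\cdot2^j)\le2q4^j$. At later levels,
$$\log|\Omega_{\ell,j}|\le b_{\ell-1}\Big(4^j+\sum_{i=0}^j4^{j-i}(4^i+4^{i-1})\Big)\le b_\ell4^j .$$
Thus $\log|\Omega_\ell|\le2b_L4^J$. The Lipschitz constant of $P_0$ is at most $2^{J+3}|\Omega_0|$. We may therefore take $N=\lceil\exp(4b_L4^J)\rceil$.

*The decoders.* Fix a network. We construct maps $D_{\ell,j}$ such that, for all $x\in X_\ell$ and $-1\le j\le J$,
$$\mathbb E_{\omega\sim P_\ell(x)}\|D_{\ell,j}(\omega_j)-h_\ell(x)\|^2\le a_\ell4^{-j}.\tag{5}$$
For $j=-1$, the constant $h_\ell(o_\ell)$ works by (1). For $\ell=0$ and $j\ge0$, take $D_{0,j}=\phi_0$.

Assume (5) at level $\ell-1$, and fix $(x,\nu)\in X_\ell$ and $j\ge0$. A neighbor draw is obtained by choosing $u\sim\nu$ and then $\omega\sim P_{\ell-1}(u)$. Put
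$$\Delta_i(\omega)=D_{\ell-1,i}(\omega_i)-D_{\ell-1,i-1}(\omega_{i-1}).$$
Both terms approximate the same vector $h_{\ell-1}(u)$. By (5) and Minkowski's inequality, $\mathbb E\|\Delta_i\|^2\le9a_{\ell-1}4^{-i}$.

Let $\bar\Delta_i$ be the average of $\Delta_i$ over the $4^{j-i}$ draws of group $i$, and set
$$M=h_{\ell-1}(o_{\ell-1})+\sum_{i=0}^j\bar\Delta_i .$$
The means telescope to $\mathbb EM=\mathbb E D_{\ell-1,j}(\omega_j)$. Hence, by (5),
$$\Big\|\mathbb EM-\int h_{\ell-1}\,d\nu\Big\|^2\le a_{\ell-1}4^{-j}.$$
The draws are independent and the norm is Euclidean, so variances add:
$$\mathbb E\|M-\mathbb EM\|^2\le\sum_{i=0}^j\frac{9a_{\ell-1}4^{-i}}{4^{j-i}}=9(j+1)a_{\ell-1}4^{-j}.$$

Define $D_{\ell,j}=\phi_\ell(D_{\ell-1,j}(\omega^{\rm own}_j),M)$. It uses only what component $j$ records. Since $\phi_\ell$ is 1-Lipschitz, its mean squared error is at most $(2+9(j+1))a_{\ell-1}4^{-j}\le a_\ell4^{-j}$. This proves (5).

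*Choice of $J$.* Take the least $J$ for which $\sqrt{a_L}\,2^{-J}\le\varepsilon/4$. Then $J+1\le C\log(1/\varepsilon)$, and minimality gives $4^J\le64a_L\varepsilon^{-2}$. The bound on $\log N$ follows.

Let $D(\omega)$ be the projection of $D_{L,J}(\omega_J)$ onto the ball of radius $2^L$ about $h_L(o_L)$. This ball contains every value of $h_L$, so projecting does not increase the error. Averaging over $\nu_G$ gives (4). Applying (4) to $G$ and $G'$ gives
$$\|\bar h(G)-\bar h(G')\|\le\varepsilon/2+2^L\|P(G)-P(G')\|_1,$$
which implies (3) for $\mathrm d_{\mathcal F}$. ∎

*Proof of Proposition 3.* Use Lemmas 5 and 7 with
$$\Lambda w=h_L(o_L)+N^{2L+2}\sum_\omega w_\omega\big(D(\omega)-h_L(o_L)\big).$$
Its Lipschitz constant is at most $N^{2L+2}2^L\sqrt N\le N^{3L+3}$. ∎

### B.3 A scheme for the WL distance

**Lemma 8.** *For small $\varepsilon$, some scheme of size $N\le\exp^{(L)}(C\varepsilon^{-q})$ satisfies (3) for $\mathrm d_{\rm WL}$.*

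*Proof.* Let $\delta$ be small. We first construct $C\delta$-covers $\Omega_\ell\subset X_\ell$ for $1\le\ell\le L$.

Traverse a fine grid of $[-1,1]^q$ row by row and project it onto $X_0$. This gives a $\delta$-cover of $X_0$ by a sequence of $n\le C\delta^{-q}$ points, with consecutive points at distance at most $\delta$. Moving a measure onto this sequence costs at most $\delta$. Rounding its cumulative masses down to multiples of $1/n$ costs at most another $\delta$, and leaves at most $4^n$ possibilities. So $X_1$ has a $3\delta$-cover of size at most $N_1=\lceil\exp(C\delta^{-q})\rceil$.

Suppose $X_\ell$ has a $C\delta$-cover of size at most $N_\ell\ge\max\{3,1/\delta\}$. Move a measure onto it and round the masses to multiples of $N_\ell^{-2}$. The rounding moves mass at most $1/N_\ell\le\delta$. So $X_{\ell+1}$ has a $C\delta$-cover of size at most
$$N_{\ell+1}:=N_\ell(N_\ell^2+1)^{N_\ell}\le\exp(N_\ell^2).$$
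Then $N_{\ell+1}^3\le\exp(N_\ell^3)$, and hence $N:=N_L^3\le\exp^{(L)}(C\delta^{-q})$.

Let $P_0$ be random rounding at scale $\delta$, which is $N$-Lipschitz for small $\delta$. Let $g_\ell$ pair the first own draw with the empirical measure of the $N$ neighbor draws, and return a nearest point of $\Omega_\ell$. Put
$$e_\ell=\sup_x\mathbb E_{\omega\sim P_\ell(x)}\mathrm d_\ell(\omega,x).$$
We have $W_1(\nu,\int P_{\ell-1}d\nu)\le e_{\ell-1}$. The empirical measure has expected $\ell_1$ error at most $\sqrt{|\Omega_{\ell-1}|/N}\le\delta$. By (1), $e_\ell\le2e_{\ell-1}+C\delta$, and so $e_L\le C\delta$.

Finally, $W_1(\nu_G,P(G))\le e_L$. With $\delta=c\varepsilon$, the triangle inequality and (1) give (3). ∎

### B.4 Separated samples of low complexity

Write $u_A$ for the uniform measure on a nonempty finite set $A$. Let $Y_0=X_0$. Let $Y_\ell\subset X_\ell$ consist of the points $[A]:=(o_{\ell-1},u_A)$ with $A\subset Y_{\ell-1}$ nonempty and finite.

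**Lemma 9 (Realization).** *For every nonempty finite $A\subset Y_L$ and every $\delta>0$, some $G\in\mathcal G$ has $W_1(\nu_G,u_A)\le\delta$.*

*Proof.* Unfold $A$ into a forest with one root at level $L$ for each element. The children of a node $[A']$ are the elements of $A'$, and the leaves are at level 0.

Fix an integer $t$. Replace each root by $t^{L+1}$ vertices and every other node by $t^L$ vertices. Copies of a leaf carry that leaf as their attribute. All other vertices carry 0. Join the copies of a parent to the copies of each child as follows:

- If the parent is at level $1\le\ell<L$, use a $t^{L+1-\ell}$-regular bipartite graph.
- If the parent is a root, give each of its copies one neighbor and each copy of the child $t$ neighbors.

A vertex $v$ at level $\ell\ge1$ sees only zero attributes within distance $\ell-1$, so $c^{\ell-1}(v)=o_{\ell-1}$. Its neighbors at level $\ell-1$ are divided equally among the children of its node. Its other neighbors form a fraction at most $1/t$.

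By induction on $\ell$ and (1), $c^\ell(v)$ is within $C/t$ of the point that $v$ copies. The proportion of vertices at level $L$ tends to 1 as $t\to\infty$, and they are divided equally among the roots. ∎

Call $A\subset Y_\ell$ *$r$-separated* if its distinct points have $\mathrm d_\ell(x,y)\ge r$. Call it *$r$-resolved* if a single network has $\|h_\ell(x)-h_\ell(y)\|\ge r$ for all its distinct points.

We use the following fact. If points $w_i$ of a pseudo-metric space are pairwise at distance at least $r$, then
$$\theta(w)=\big((r/2-\mathrm d(w,w_i))_+\big)_i\quad\text{is 1-Lipschitz into }\ell_1.\tag{6}$$
Indeed, each coordinate is 1-Lipschitz and at most one is nonzero at any point. If different coordinates $i,j$ are nonzero at $w,w'$, then
$$\|\theta(w)-\theta(w')\|_1=r-\mathrm d(w,w_i)-\mathrm d(w',w_j)\le\mathrm d(w,w').$$

Let $A$ be $r$-resolved. Composing $\phi_\ell$ with $\theta$, we can arrange that $h_\ell$ maps $A$ to orthogonal vectors of length $r/2$. Summing coordinates, we can instead arrange that $h_\ell$ takes values in $[0,r/2]$ and equals $\frac r2\mathbf 1_{A'}$ on $A$, for any given $A'\subset A$.

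**Lemma 10.** *For all large $s$, the set $Y_L$ contains:*

1. *$2^s$ points that are $c\,s^{-1/2}(\log s)^{-3/2}$-resolved;*
2. *$2^s$ points that are $c\,(\log^{(L-1)}s)^{-1/q}$-separated.*

*Proof.* We use the Gilbert–Varshamov argument. A Hamming ball of radius $n/2$ in $\{1,\dots,16\}^n$ has at most $2^n16^{n/2}=8^n$ points. Greedy selection gives $2^n$ words at pairwise distance at least $n/2$. Identify a word $w$ with the set of pairs $(i,w_i)$. Then any $A\subset Y_\ell$ of size $16n$ has $2^n$ subsets $A'$ of size $n$ whose pairwise symmetric differences have size at least $n$.

Consider the corresponding $2^n$ points $[A']\in Y_{\ell+1}$.

- If $A$ is $r$-resolved, they are $r/(2\sqrt n)$-resolved. To see this, map $A$ to orthogonal vectors and let $\phi_{\ell+1}$ return its second argument.
- If $A$ is $r$-separated, they are $r/2$-separated, since at least half of the mass must move.

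For part 1, put $n=\lceil\log_2(16s)\rceil$ and start from $16n$ equally spaced points on a diameter of $X_0$. One step gives at least $16s$ points of $Y_1$ that are $cn^{-3/2}$-resolved. A second step gives $2^s$ points of $Y_2$ that are $cn^{-3/2}s^{-1/2}$-resolved. The map $x\mapsto[\{x\}]$ carries them up to level $L$ without loss.

For part 2, put $n_L=2^s$ and $n_{\ell-1}=16\lceil\log_2n_\ell\rceil$, so that $n_0\le C\log^{(L-1)}s$. By comparing volumes, $X_0$ contains $n_0$ points that are $n_0^{-1/q}$-separated. Apply the step $L$ times. ∎

**Lemma 11 (Parity families).** *For all large $s$, there are families $\mathcal E_s$ and $\mathcal E'_s$, each of $2^s-1$ graphs, such that:*

1. *every sample of $n$ graphs from one family, with repetitions allowed, has $\mathcal R_S(\mathcal F)\le(2^L+2)/\sqrt n$;*
2. *distinct members of $\mathcal E_s$ have $\mathrm d_{\mathcal F}\ge c\,s^{-1/2}(\log s)^{-3/2}$;*
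3. *distinct members of $\mathcal E'_s$ have $\mathrm d_{\rm WL}\ge c\,(\log^{(L-1)}s)^{-1/q}$.*

*Proof.* Take either set from Lemma 10, with its parameter $r\le1$, and index it as $A=\{x_y:y\in\mathbb F_2^s\}$. For $\xi\in\mathbb F_2^s\setminus\{0\}$, let $A_\xi=\{x_y:\xi\cdot y=0\}$. By Lemma 9, choose $G_\xi$ with
$$W_1(\nu_{G_\xi},u_{A_\xi})\le\delta:=\min\{2^{-s/2},r/16\}.$$
These graphs form $\mathcal E_s$ for the resolved set and $\mathcal E'_s$ for the separated set.

For any network, put $\hat h(\xi)=2^{-s}\sum_y(-1)^{\xi\cdot y}h_L(x_y)$. Then
$$\int h_L\,du_{A_\xi}=\hat h(0)+\hat h(\xi).$$
Parseval's identity for $h_L-h_L(o_L)$ and (1) give $\sum_{\xi\ne0}\|\hat h(\xi)\|^2\le4^L$. Every $f=\psi\circ\bar h$ therefore satisfies
$$f(G_\xi)=b+t_\xi,\qquad b=\psi(\hat h(0))\in[-1,1],\qquad\|t\|\le2^L+1 .$$
Let $Z_\xi$ be the sum of the signs at the occurrences of $G_\xi$ in the sample. Then
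$$\sup_f\sum_i\sigma_if(G_i)\le\Big|\sum_i\sigma_i\Big|+(2^L+1)\|Z\|.$$
Since $\mathbb E\|Z\|^2=n$, part 1 follows.

For distinct nonzero $\xi,\zeta$, exactly half of $A_\zeta$ lies in $A_\xi$. If $A$ is $r$-resolved, use the scalar network that equals $\frac r2\mathbf 1_{A_\xi}$ on $A$, and let $\psi$ be clipping to $[-1,1]$. This gives $\mathrm d_{\mathcal F}(G_\xi,G_\zeta)\ge r/4-2\delta\ge r/8$. If $A$ is $r$-separated, then $\mathrm d_{\rm WL}(G_\xi,G_\zeta)\ge r/2-2\delta\ge r/8$. ∎

### B.5 Proofs of the main statements

If $S$ contains $p$ graphs at pairwise distance at least $r$, then
$$H_\varepsilon(S,\mathrm d)\ge p/m\quad\text{for }\varepsilon<r/2,\tag{7}$$
because these graphs lie in different cells.

*Proof of Theorem 1.* The upper bounds on $1/\kappa$ follow from Lemma 6 together with Lemmas 7 and 8.

For the lower bounds, let $S$ list one family from Lemma 11 without repetition. If its separation exceeds $2\varepsilon$, then $H_\varepsilon\ge1$ by (7), and so $1/\kappa\ge c\,2^{s/2}$. For a sufficiently small constant $c'>0$, the separation condition holds for

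- $\mathcal E_s$ and $\mathrm d_{\mathcal F}$, with $s=\lfloor c'\varepsilon^{-2}\log^{-3}(1/\varepsilon)\rfloor$;
- $\mathcal E'_s$ and $\mathrm d_{\rm WL}$, with $s=\lfloor\exp^{(L-1)}(c'\varepsilon^{-q})\rfloor$. ∎

*Proof of Corollary 2.* By Definition 1,
$$B(S,\mathrm d)\le\varepsilon+\mathcal R_S(\mathcal F)/\kappa(\varepsilon,\mathrm d).\tag{8}$$
For $\mathrm d_{\mathcal F}$ take $\varepsilon=C'(\log\log(1/\eta))^L/\sqrt{\log(1/\eta)}$. For $\mathrm d_{\rm WL}$ take $\varepsilon=C'(\log^{(L)}(1/\eta))^{-1/q}$. If $C'$ is large and $\eta$ is small, Theorem 1 gives $1/\kappa\le\eta^{-1/2}$ in both cases. Hence $B\le\varepsilon+\sqrt\eta\le2\varepsilon$. ∎

*Proof of Theorem 4.* Put $s_k=\lceil\exp^{(L-1)}(2^k)\rceil$ and fix a large $k_0$. Draw $k\ge k_0$ with probability $w_k$ proportional to $k^{-3}$. Then choose $\mathcal E_{2^k}$ or $\mathcal E'_{s_k}$ by a fair coin, and output a uniform member of that family.

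*Part 1.* Split the sample according to the chosen family and apply part 1 of Lemma 11 to each piece. By Jensen's inequality,
$$\mathcal R_m(\mathcal F)\le Cm^{-1/2}\sum_k\sqrt{w_k}\le Cm^{-1/2}.$$
The constant functions $\pm1$ give $\mathcal R_m(\mathcal F)\ge(2m)^{-1/2}$.

*Upper bounds in parts 2 and 3.* Take expectations in (8), with the radii used for Corollary 2 and $\eta=Cm^{-1/2}$. The middle inequality in part 2 is (2) applied to $\mathcal F^+$.

*Lower bounds in parts 2 and 3.* Consider a family with $K\ge m$ members and separation $r\le1$, chosen with probability $w$. Let $p$ be the number of its distinct members in $S$. Then
$$\mathbb Ep\ge K(1-e^{-wm/K})\ge wm/2 .$$
Changing one sample graph changes $p$ by at most 1. McDiarmid's inequality gives $\Pr(p<wm/4)\le e^{-w^2m/8}$, which is at most $1/2$ for large $m$ in both applications below.

For part 2, take $\mathcal E_{2^k}$ with the least $k$ such that $2^{2^k}>m$. Then
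$$r\ge c(\log m)^{-1/2}(\log\log m)^{-3/2},\qquad w\ge c(\log\log m)^{-3}.$$
Choose one sample index for each distinct member that occurs. By (6), the function $\sum_i\sigma_i(r/2-\mathrm d_{\mathcal F}(\cdot,G_i))_+$, summed over these indices, belongs to $\mathcal F^+$. It is independent of the remaining signs. Hence $\mathcal R_S(\mathcal F^+)\ge rp/(2m)$, and $\mathcal R_m(\mathcal F^+)\ge rw/4$.

For part 3, take $\mathcal E'_{s_k}$ with the least $k$ such that $2^{s_k}>m$. Then $2^k\le C\log^{(L)}m$, and both $r$ and $w$ are at least $c\,2^{-k/q}$. By (7), with probability at least $1/2$,
$$B(S,\mathrm d_{\rm WL})\ge\min\{r/2,w/4\}\ge c(\log^{(L)}m)^{-1/q}.\qquad∎$$

*Remark.* The bound in [5] is stated for a cover of minimum cardinality $p_\varepsilon$, rather than for the best partition. Its covering term lies between $H_\varepsilon$ and $\sqrt{p_\varepsilon/m}\le\sqrt{H_\varepsilon}$. Corollary 2 and Theorem 4 therefore hold for that form as well, with $\eta^{1/4}$ in place of $\sqrt\eta$ in the proofs.
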